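\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\Id}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{Exact Thresholds for the Global Oracle Property of Non-Concave Penalization in Linear Mixed-Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed effects in a linear mixed model are often selected by penalizing the joint likelihood of the regression and variance parameters. With $n$ observations, $p$ covariates and $s$ active ones, Ghosh and Thoresen showed that some local minimizer of this criterion has the oracle property if $s^3\log p=o(n)$ and the signals are much larger than $s\sqrt{\log p/n}$. Their result does not identify that minimizer, and the criterion is typically unbounded below. We prove that the oracle maximum likelihood estimator is the unique lowest stationary point, with no sparsity constraint and no lower bound imposed on the variance. For Gaussian covariates of non-polynomial dimension this holds up to sparsity $s=o(n)$. When they are uncorrelated, we find the exact critical slope and height of the penalty, and the estimator attains the exact information-theoretic limit $\log\det(\Id+s\bmin^2V_0^{-1})=2s\log p$, where $V_0$ is the unknown error covariance. Covariates measured once per subject produce a second phase transition, which we locate exactly in the balanced random intercept model. Between the two transitions the oracle estimator is a strict local minimizer, but the global minimizer replaces the random effect by false positives and estimates its variance as exactly zero.
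\end{abstract}

\section{Introduction}\label{SEC:intro}

Longitudinal and multicenter studies produce observations in groups, and the linear mixed model is the standard way to account for the resulting dependence. With $I$ groups of sizes $n_i$ and $n=\sum_i n_i$, the model reads
\begin{equation}\label{EQ:model}
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\ldots,I,
\end{equation}
where $\beta\in\R^p$, and the random effects $b_i\sim N_q(0,\Psi_\theta)$ and the errors $\epsilon_i\sim N_{n_i}(0,\sigma^2\Id)$ are independent. Put $\eta=(\sigma^2,\theta)$ and $Z={\rm Diag}\{Z_1,\ldots,Z_I\}$. The stacked response then satisfies
\begin{equation}\label{EQ:stack}
y\sim N_n(X\beta,V_\eta),\qquad V_\eta=\sigma^2\Id+Z(\Id\otimes\Psi_\theta)Z^T .
\end{equation}
We write $(\beta_0,\eta_0)$ for the truth, $V_0=V_{\eta_0}$, $S$ for the support of $\beta_0$, $s=|S|$ and $\bmin=\min_{j\in S}|\beta_{0j}|$. In genomic applications $q$ is small, $p$ far exceeds $n$, and the task is to find $S$.

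Schelldorfer, B\"uhlmann and van de Geer (2011) analyzed the $L_1$ penalized likelihood over a restricted parameter space. Fan and Li (2012), Bradic, Claeskens and Gueuning (2020) and Li, Cai and Li (2022) avoid the joint likelihood by substituting a proxy for $V_0$. Ghosh and Thoresen (2016) keep the joint likelihood and use a non-concave penalty such as SCAD (Fan and Li, 2001). Their main high-dimensional result for (\ref{EQ:model}), Proposition 3.7, gives a local minimizer that selects $S$ and is asymptotically normal. For SCAD it requires
\begin{equation}\label{EQ:GT}
s^3\log p=o(n),\qquad s\sqrt{\log p/n}+s^3\log s/n\ll\lambda\ll\bmin .
\end{equation}
Their later papers treat endogeneity and screening (Ghosh and Thoresen, 2019, 2026).

More is known for convex losses. The oracle estimator has been identified with the global least squares solution (Zhang and Zhang, 2012), with the output of local linear approximation (Fan, Xue and Zou, 2014), and with the only stationary point in an $L_1$ ball (Loh and Wainwright, 2017). These results work with $s\log p$ at most of order $n$, and they do not cover a likelihood that degenerates in its variance parameters. For regression with independent errors, Wang, Wainwright and Ramchandran (2010) gave information-theoretic lower bounds. Exact constants were obtained by Scarlett and Cevher (2017) and Reeves, Xu and Zadik (2019) for decoders that know $s$ and the law of the coefficients. The adaptive selector of Ndaoud and Tsybakov (2020) needs $n\ge Cs\log(ep/s)$.

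In this paper we leave the criterion of Ghosh and Thoresen unchanged and study its lowest stationary point. There are three contributions.

First, for fixed designs, we obtain the oracle local minimizer under $s=o(n)$ and $\bmin\ge C\sqrt{\log p/n}$ in place of (\ref{EQ:GT}). Under further conditions we show that it lies strictly below every other stationary point. The key observation is that the stationarity equations themselves bound the fitted variance from below.

Second, for uncorrelated Gaussian covariates that vary within groups, we determine the exact thresholds for the penalty and the signal. The estimator succeeds down to the signal level at which every procedure fails, including procedures that know $s$ and $\eta_0$. This covers $s\log p\gg n$, where restricted eigenvalue conditions are unavailable.

Third, for covariates that are constant within groups, we show that the local and global oracle properties have different thresholds, and we compute the global one. The gap arises because false fixed effects can imitate a random effect.

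Section \ref{SEC:est} defines the estimator, Section \ref{SEC:theory} states the results, and Section \ref{SEC:tuning} discusses tuning. Section \ref{SEC:concl} records the limits of the theory. All proofs are in the Appendix.

\section{Penalized Likelihood based Estimation}\label{SEC:est}

\subsection{Non-Concave Penalty Functions}

We describe a penalty by its slope at zero and its height. The minimax concave penalty (MCP; Zhang, 2010) with slope $\Lambda$ and height $h$ is
\[
\pi_{\Lambda,h}(t)=\max_{0\le u\le t}\Big(\Lambda u-\frac{\Lambda^2u^2}{4h}\Big)=h\{1-(1-t/t_*)_+^2\},\qquad t_*=2h/\Lambda .
\]
It is non-decreasing in $\Lambda$ and in $h$, and $\pi_{a\Lambda,ah}=a\pi_{\Lambda,h}$.

\bigskip\noindent
\textbf{Assumption on the penalty (P):} The function $P=P_n$ is concave and non-decreasing on $[0,\infty)$ with $P(0)=0$. Its slope $\Lambda=\lim_{t\downarrow0}P(t)/t$ and height $h=P(\infty)$ are positive and finite, and $P\ge\pi_{\Lambda,h}$.

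\bigskip
This covers MCP, hard thresholding, capped $L_1$ and SCAD. For SCAD, $P=np_\lambda$ has $\Lambda=n\lambda$ and $h=(a+1)n\lambda^2/2$. Here $P\ge\pi_{\Lambda,h}$ because $P'-\pi_{\Lambda,h}'$ integrates to zero and changes sign once, from positive to negative. For a vector we write $P(\beta)=\sum_jP(|\beta_j|)$.

\subsection{The Maximum Penalized Likelihood Estimator}

We take $\theta\mapsto\Psi_\theta$ linear, as for unstructured, diagonal or scalar covariance matrices. The variance parameter ranges over the cone $E=\{\eta\in\R^d:\sigma^2>0,\ \Psi_\theta\succeq0\}$. With $r=y-X\beta$, the criterion is
\[
Q(\beta,\eta)=L(\beta,\eta)+P(\beta),\qquad L(\beta,\eta)=\tfrac12\log\det V_\eta+\tfrac12r^TV_\eta^{-1}r .
\]
If $\rank X=n$, then $\inf Q=-\infty$: interpolate the data and let $\eta\to0$. We therefore define the maximum penalized likelihood estimator (MPLE) as the lowest stationary point. A point of $\R^p\times E$ is \emph{stationary} if all its directional derivatives in feasible directions are non-negative. This includes saddle points and points with singular $\Psi_\theta$. When a global minimizer exists, the definition agrees with the usual one.

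\begin{lemma}\label{LEM:floor}
Let $\rho=\min_{\|u\|=1}\|X^Tu\|_\infty$. Every stationary point satisfies
\[
r^TV_\eta^{-1}r=n,\qquad \rho^2\tr V_\eta^{-1}\le\Lambda^2 .
\]
\end{lemma}

The number $\rho$ is the inradius of the polytope spanned by the columns $\pm x_j$ of $X$. It is familiar from convex geometry and compressed sensing (Gluskin, 1989; Wojtaszczyk, 2010). Adding covariates increases $\rho$, and so pushes the stationary points away from the singularity of the likelihood.

The \emph{oracle estimator} $(\hat\beta,\hat\eta)$ minimizes $L$ subject to $\beta_{S^c}=0$. We say that the \emph{global oracle property} holds if, with probability tending to one (w.h.p.), $\hat\beta$ has support $S$, $(\hat\beta,\hat\eta)$ is a strict local minimizer of $Q$, and every other stationary point has a strictly larger value of $Q$.

\section{Theoretical Results: Local and Global Oracle Properties}\label{SEC:theory}

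Throughout, $q$, $d$, $\eta_0$ and $\ve\in(0,1)$ are fixed, and $c,C$ denote positive constants that may change from line to line. Put $A_k=V_0^{-1/2}(\partial V_\eta/\partial\eta_k)V_0^{-1/2}$. The information matrices for $\beta_S$ and $\eta$ are $F_1=X_S^TV_0^{-1}X_S$ and $F_2=(\frac12\tr A_kA_l)_{k,l}$. Assumption (P) and the following are in force in all results.

\bigskip\noindent
\textbf{Assumptions on the model:}
\begin{itemize}
\item[(M1)] $p\ge n$, $\log p=o(n)$ and $1\le s=o(n)$.
\item[(M2)] $\Psi_{\theta_0}\succ0$, $F_2\succeq cn\Id$, $\tr ZZ^T\le Cn$ and $\rank Z\le(1-c)n$.
\end{itemize}
The rank condition holds if the average group size is at least $q+1$.

\subsection{General Fixed Designs}

Here $X$ is non-random and may contain the random-effect covariates. Let $J=\max_jx_j^TV_0^{-1}x_j$.

\bigskip\noindent
\textbf{Assumptions on the design:}
\begin{itemize}
\item[(X1)] $\max_j\|x_j\|^2\le Cn$ and $F_1\succeq cn\Id$.
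\item[(X2)] For some $c_0>0$ and $J_-\ge cn$, we have $v^TX^TV_0^{-1}Xv\ge J_-\|v\|^2$ whenever $v$ has at most $c_0n/\log p$ non-zero entries outside $S$.
\end{itemize}

\begin{theorem}[Local oracle property]\label{THM:local}
Assume (X1).
\begin{itemize}
\item[(i)] The oracle estimator exists and is unique w.h.p., and $\|\hat\eta-\eta_0\|=O_P(n^{-1/2}+s/n)$. For any non-random unit vectors $a\in\R^s$,
\[
a^TF_1^{1/2}(\hat\beta_S-\beta_{0S})\to^{\mathcal D}N(0,1).
\]
Further, $F_2^{1/2}(\hat\eta-\eta_0)\to^{\mathcal D}N_d(0,\Id)$ if and only if $s^2=o(n)$.
\item[(ii)] There is a constant $C_0$ such that, if $\Lambda\ge(1+\ve)\sqrt{2J\log p}$ and $\bmin\ge t_*+C_0\sqrt{\log n/n}$, then w.h.p.\ $\hat\beta$ has support $S$ and $(\hat\beta,\hat\eta)$ is a strict local minimizer of $Q$.
\end{itemize}
\end{theorem}

For SCAD, both $\lambda$ and $\bmin$ may thus be of order $\sqrt{\log p/n}$. The next theorem singles this minimizer out. It uses the signal condition
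\begin{equation}\label{EQ:signal}
\bmin\ge(1+\ve)\max\{t_*,\sqrt{2h/J_-}\}.
\end{equation}

\begin{theorem}[Global oracle property]\label{THM:general}
Assume (X1), (X2), (\ref{EQ:signal}) and $sh=o(n)$. Let $a_n=\min\{\Lambda/\sqrt{n\log p},\ h/\log p\}$. The global oracle property holds in each of the following cases:
\begin{itemize}
\item[(a)] $\rho>0$ and $a_n/\log\{2+\Lambda^2/(n\rho^2)\}\to\infty$;
\item[(b)] $\rank[X,Z]\le(1-c)n$ and $a_n\to\infty$.
\end{itemize}
\end{theorem}

The dependence on $\rho$ is only logarithmic. Suppose, for example, that $n^2$ of the columns are drawn independently, with $\Pr(|x_j^Tu|\ge c)\ge c$ for all unit vectors $u$. Under (X1), a union bound over an $n^{-1}$-net gives $\rho\ge c/2$ w.h.p. For SCAD, case (a) then asks for $\lambda\gg\sqrt{\log p/n}\,\log\log p$, $s\lambda^2\to0$ and $\bmin\ge C\lambda$.

\subsection{Covariates Varying within Groups}

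For Gaussian covariates we can remove the extra logarithm and the restriction $sh=o(n)$, and identify the constants.

\bigskip\noindent
\textbf{Assumption on the covariates (G):} We have $\log n=o(\log p)$. The rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$, independent of the random effects and errors. Further, $\Sigma_{jj}=1$, $\|\Sigma\|=p^{o(1)}$ and $\Sigma\succeq\kappa\Id$ for a constant $\kappa>0$.

\bigskip
This includes the non-polynomial regime $\log p\asymp n^\alpha$, $0<\alpha<1$. Define
\[
N=\tr V_0^{-1},\qquad \cI(\mu)=\tfrac12\log\det(\Id+\mu V_0^{-1}),\qquad M=\frac{\Lambda^2}{2\log p}.
\]
We exclude extremely large penalties by requiring
\begin{equation}\label{EQ:upper}
\Lambda\le n,\qquad h=o(n),\qquad s\log(M/s)=o(n).
\end{equation}
The last condition follows from $s=o(n)$ when $\Lambda\asymp\sqrt{n\log p}$. For larger $\Lambda\le n$ it follows from $s\log n=o(n)$.

\begin{theorem}[Sufficiency]\label{THM:sharp}
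Assume (G) and (\ref{EQ:upper}). The global oracle property holds if $\bmin\ge(1+\ve)t_*$ and
\begin{equation}\label{EQ:three}
\Lambda\ge(1+\ve)\sqrt{2N\log p},\qquad h\ge(1+\ve)\kappa^{-1}\log p,\qquad \cI(\kappa s\bmin^2)\ge(1+\ve)sh .
\end{equation}
The MPLE then has the limit laws of Theorem \ref{THM:local}(i).
\end{theorem}

For $\Sigma=\Id$, none of the three constants can be improved, in the following sense.

\begin{theorem}[Necessity]\label{THM:nec}
Assume (G).
\begin{itemize}
\item[(i)] If $\Lambda\le(1-\ve)\sqrt{2N\log p}$, then w.h.p.\ no stationary point has $\|\eta-\eta_0\|\le c\ve$.
\item[(ii)] Let $\Sigma=\Id$, $s\log p=o(n)$ and $\Lambda\ge(1+\ve)\sqrt{2N\log p}$. If $h\le(1-\ve)\log p$, then w.h.p.\ some local minimizer lies strictly below the oracle estimator.
\item[(iii)] Let $\Sigma=\Id$, let $S$ be uniform among the sets of size $s$, and let $\beta_{0j}=\bmin$ on $S$. If $\cI(s\bmin^2)\le(1-\ve)s\log p$, then $\Pr(\hat S=S)\to0$ for every selector $\hat S$, even one that knows $s$, $\bmin$ and $\eta_0$.
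\end{itemize}
\end{theorem}

\begin{remark}\rm
The proofs of Theorems \ref{THM:local}--\ref{THM:nec} use (\ref{EQ:stack}) but not the block structure of $Z$. A bounded number of non-random unpenalized covariates, such as an intercept, can therefore be removed beforehand by orthonormal error contrasts. This preserves (G).
\end{remark}

\subsection{Covariates Constant within Groups}

Now let the covariates be measured once per subject, as with baseline gene expressions. Consider the random intercept model
\begin{equation}\label{EQ:subject}
y_{ik}=(W\beta)_i+b_i+\epsilon_{ik},\qquad b_i\sim N(0,\psi),\qquad k=1,\ldots,m,
\end{equation}
where $m\ge2$ is fixed and the $I\times p$ matrix $W$ has independent $N(0,1)$ entries, independent of the random effects and errors. Put $\omega_0=\sigma_0^2+m\psi_0$ and $v=\omega_0/\sigma_0^2>1$. The information per coefficient is $N_b=n/\omega_0$. For constants $A,\gamma>1$, take
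\[
\Lambda=A\sqrt{2N_b\log p},\qquad h=\gamma\log p .
\]
For $u\ge0$ define
\[
f(u)=\begin{cases}\log u,&u\ge1/v,\\ m\log\dfrac{m-1+vu}{m}-\log v,&u<1/v,\end{cases}
\qquad
g(u)=\int_u^1\min\Big(\frac A{\sqrt t},\frac\gamma t\Big)dt,
\]
and let $\Gamma=\min_{0\le u\le1/v}\{f(u)+g(u)\}$. Suppose false positives shrink the between-subject residual sum of squares by a factor $u\le1$. In units of $I/2$, $f(u)$ is the resulting change in $L$, and $g(u)$ turns out to be the least penalty that achieves it.

\begin{theorem}[Collapse of the random effect]\label{THM:collapse}
In model (\ref{EQ:subject}), assume $\log n=o(\log p)$, $s\log p=o(n)$ and $\bmin\ge(1+\ve)\max\{t_*,\sqrt{2h/N_b}\}$. Then w.h.p.\ $Q$ attains its minimum, and the oracle estimator is a strict local minimizer. Moreover:
\begin{itemize}
\item[(i)] If $\Gamma>0$, then w.h.p.\ the oracle estimator is the unique global minimizer.
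\item[(ii)] If $\Gamma<0$, then w.h.p.\ every global minimizer has $\psi=0$ and selects at least $cn/\log p$ inactive covariates.
\end{itemize}
\end{theorem}

The boundary $\Gamma=0$ depends on the penalty only through its slope and height. Evaluating at $u=1/v$ shows that $\Gamma<0$, for every $\gamma$, whenever
\begin{equation}\label{EQ:window}
1<A<\frac{\log v}{2(1-v^{-1/2})}.
\end{equation}
This interval is non-empty for every $\psi_0>0$. Hence an oracle local minimizer can exist while the MPLE is inconsistent.

\section{Choice of the Regularization Parameters}\label{SEC:tuning}

Under (G) with $\Sigma=\Id$, take $h=(1+\ve)\log p$, essentially the risk inflation criterion of Foster and George (1994). Since $\cI(\mu)\le\mu N/2$, the requirement $\bmin\ge(1+\ve)t_*$ then follows from (\ref{EQ:three}). With any slope allowed by (\ref{EQ:upper}) and (\ref{EQ:three}), the MPLE therefore equals the oracle estimator w.h.p.\ as soon as
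\[
\log\det(\Id+s\bmin^2V_0^{-1})\ge2(1+\ve)^2s\log p .
\]
This matches Theorem \ref{THM:nec}(iii). If $s\log n=o(n)$, MCP with $\Lambda=n$ qualifies, and its tuning involves no unknown quantity. For all $s=o(n)$, one may take $\Lambda=(1+\ve)\sqrt{2n\log p}/\underline\sigma$ with any fixed $0<\underline\sigma\le\sigma_0$. SCAD with the same height qualifies once $y$ is measured in units for which $\sigma_0^2\ge(1+\ve)(a+1)$.

Subject-level covariates need a steeper penalty. By (\ref{EQ:window}), $A$ must grow at least like $\frac12\log v$. For $m=6$, $\sigma_0^2=0.25$, $\psi_0=0.56$ and $\gamma\ge3$, the sign of $\Gamma$ changes at $A\approx2.0$.

In their data analysis, Ghosh and Thoresen (2016) selected 29 baseline gene expressions from 52 subjects and obtained a random intercept variance of zero. Theorem \ref{THM:collapse} exhibits a mechanism that produces this pattern, although it cannot tell whether the mechanism operated in those data.

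\section{Concluding Remarks}\label{SEC:concl}

Our results support a simple rule for multiple starting values: discard the runs that diverge, and keep the stationary point with the smallest criterion. They do not show that this point can be found in polynomial time.

We have treated the Gaussian mixed model with a linear covariance structure and a penalty that is eventually constant. The abstract losses also considered by Ghosh and Thoresen are not covered. The exact constants are proved for uncorrelated Gaussian covariates with $\log n=o(\log p)$. For polynomial $p$, or for covariates that are only partly correlated within groups, we have only the sufficient conditions of Theorems \ref{THM:local} and \ref{THM:general}.

\appendix
\section{Appendix: Proofs}

Write $e=y-X\beta_0$, $\xi=V_0^{-1/2}e$, $\tilde X=V_0^{-1/2}X$, $\Delta=\beta-\beta_0$, $L_0=L(\beta_0,\eta_0)$ and $B_\eta=V_0^{-1/2}V_\eta V_0^{-1/2}=\sum_k\eta_kA_k$. In statements that hold w.h.p., the $o(\cdot)$ terms are uniform over the parameter values considered. A \emph{competitor} is a stationary point with $Q\le Q(\hat\beta,\hat\eta)$. Every competitor satisfies $Q\le L_0+sh$.

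\subsection{Proof of Lemma \ref{LEM:floor} and Preliminaries}

Let $u=V_\eta^{-1}r$. The directions $\pm\eta$ are feasible and give $r^Tu=n$. Varying $\sigma^2$ gives $\|u\|^2=\tr V_\eta^{-1}$. Varying $\beta_j$ gives $|x_j^Tu|\le\Lambda$, since $P$ is $\Lambda$-Lipschitz. Hence $\rho\|u\|\le\Lambda$, which proves the lemma.

We next collect some facts. Since $\Psi_{\theta_0}\succ0$, we have $\|A_k\|\le C$, and so $V_\eta\preceq C\|\eta\|V_0$. Since $\tr V_0\le Cn$, we have $\|V_\eta-V_{\eta'}\|\le Cn\|\eta-\eta'\|$, $\|e\|=O_P(\sqrt n)$, and $L_0\le Cn$ w.h.p. The smallest eigenvalue of $V_\eta$ is $\sigma^2$, with multiplicity at least $cn$. Thus
\begin{equation}\label{EQ:trace}
cn/\sigma^2\le\tr V_\eta^{-1}\le n/\sigma^2 .
\end{equation}
From $\tr B_\eta^2\ge cn\|\eta\|^2$ and $\|B_\eta\|\le C\|\eta\|$, at least $cn$ eigenvalues of $B_\eta$ exceed $c\|\eta\|$. The same holds for $V_\eta$, because $V_0\succeq\sigma_0^2\Id$. Therefore
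\begin{equation}\label{EQ:coercive}
\log\|\eta\|\le C\{1+n^{-1}(\log\det V_\eta)_++(\log\sigma^{-2})_+\}.
\end{equation}
Assumption (P) gives
\begin{equation}\label{EQ:pen}
P(|t|)\ge\min(\Lambda|t|/2,h),\qquad h-P(|t|)\le h\min\{1,(t-a)^2/a^2\}\quad\text{if }|a|\ge t_* .
\end{equation}

We measure the size of the inactive coefficients by
\[
K(\beta)=\sum_{j\notin S}\min\{\log p,\sqrt{n\log p}\,|\beta_j|\}.
\]
By (\ref{EQ:pen}), $K(\beta)\le2P(\beta_{S^c})/a_n$. We shall use Maurey's sampling argument (Pisier, 1981). Let $w$ be the part of $\beta_{S^c}$ with entries at most $\sqrt{\log p/n}$ in modulus. Form $\bar\beta$ by replacing $w$ with the average of $k$ independent vectors, each equal to $\|w\|_1{\rm sgn}(w_j)$ times the $j$-th coordinate vector with probability $|w_j|/\|w\|_1$. Under (X1),
\begin{equation}\label{EQ:maurey}
{\rm E}\bar\beta=\beta,\qquad \|\bar\beta_{S^c}\|_0\le k+\frac{K(\beta)}{\log p},\qquad {\rm E}\|X(\bar\beta-\beta)\|^2\le\frac{CK(\beta)^2}{k\log p}.
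\end{equation}

\begin{lemma}\label{LEM:cons}
Assume (X1), let $\delta_n\to0$, and put
\[
\mathcal R_n=\{(\beta,\eta):K(\beta)\le\delta_nn,\ L(\beta,\eta)\le L_0+\delta_nn\}.
\]
Then $\sup_{\mathcal R_n}\{\|\eta-\eta_0\|+n^{-1}\|\tilde X\Delta\|^2\}=o_P(1)$.
\end{lemma}

\noindent\emph{Proof.} We may assume $\delta_nn\ge\log p$. Apply (\ref{EQ:maurey}) with $k=\lceil\delta_nn/\log p\rceil$. Each $X\Delta$ is then within $o(\sqrt n)$ of a member of a fixed family of $e^{o(n)}$ subspaces $U$, each of dimension $o(n)$.

Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. The squared distance from $\Pi e$ to $\Pi U$ is $\sigma_0^2$ times a chi-square variable with at least $cn$ degrees of freedom. A union bound gives $\|\Pi r\|^2\ge cn$ on $\mathcal R_n$ w.h.p. As $V_\eta^{-1}\succeq\sigma^{-2}\Pi$,
\begin{equation}\label{EQ:sig}
n\log\sigma^2+cn/\sigma^2\le2L\le Cn .
\end{equation}
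So $\sigma^2\ge c$. It follows that $r^TV_\eta^{-1}r\le Cn$ and, by (\ref{EQ:coercive}), $\|\eta\|\le C$. Also $\|V_\eta^{-1/2}X\Delta\|\le C\sqrt n+C\|e\|=O_P(\sqrt n)$.

Take an $n^{-4}$-net of these values of $\eta$. For each net point $\eta'$ and each $U$, take a $\sqrt n/T_n$-net of the ball of radius $T_n\sqrt n$ in $U$, in the norm $\|V_{\eta'}^{-1/2}\cdot\|$. If $T_n\to\infty$ slowly enough, this yields $e^{o(n)}$ pairs $(a,\eta')$. Let $L'$ be the value of $L$ with $(X\Delta,\eta)$ replaced by $(a,\eta')$. W.h.p.\ each point of $\mathcal R_n$ has a neighboring pair with $\|V_{\eta'}^{-1/2}(X\Delta-a)\|=o(\sqrt n)$ and $L'\le L_0+o(n)$.

The Gaussian affinity formula gives ${\rm E}\exp\{-(L'-L_0)/2\}=e^{-D}$, where
\[
D=\frac14a^T(V_{\eta'}+V_0)^{-1}a+\frac12\sum_i\log\frac{1+l_i}{2\sqrt{l_i}}
\]
and $l_i\in(0,C]$ are the eigenvalues of $B_{\eta'}$. Each summand is at least $c(l_i-1)^2$, so $D\ge c\,a^TV_0^{-1}a+cn\|\eta'-\eta_0\|^2$. By Markov's inequality, w.h.p.\ $D\le(L'-L_0)/2+o(n)$ for all pairs. Thus $D=o(n)$ at the neighboring pairs, and the lemma follows. \hfill$\Box$

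\subsection{Proof of Theorem \ref{THM:local}}

Part (i) is a likelihood expansion. That the number of fixed effects limits the asymptotic normality of maximum likelihood variance estimates goes back to Jiang (1996). Part (ii) follows the least squares argument of Kim, Choi and Oh (2008).

Let $U=\tilde X_SF_1^{-1/2}$, $D_\eta=(U^TB_\eta^{-1}U)^{-1}U^TB_\eta^{-1}$ and $R_\eta=B_\eta^{-1}(\Id-UD_\eta)$. The generalized least squares fit $\hat\beta(\eta)$ on $S$, the profile loss and the scores are given by
\begin{gather*}
F_1^{1/2}\{\hat\beta_S(\eta)-\beta_{0S}\}=D_\eta\xi,\qquad \ell(\eta)=\tfrac12\log\det V_\eta+\tfrac12\xi^TR_\eta\xi,\\
G_j(\eta)=x_j^TV_\eta^{-1}\{y-X\hat\beta(\eta)\}=\tilde x_j^TR_\eta\xi .
\end{gather*}
By Lemma \ref{LEM:cons}, w.h.p.\ the non-empty set $\{\ell\le L_0\}$ lies inside a ball $\mathcal B_n$ about $\eta_0$ of radius $r_n\to0$. So $\ell$ attains its minimum. What follows holds for any such ball.

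On $\mathcal B_n$ the matrices $B_\eta^{-1}$, $D_\eta$ and $R_\eta$ are bounded and $C$-Lipschitz in operator norm, and $R_{\eta_0}=\Id-UU^T$. Since $\partial_kR_\eta=-R_\eta A_kR_\eta$,
\begin{align*}
\partial_k\ell&=\tfrac12\tr(B_\eta^{-1}A_k)-\tfrac12\xi^TR_\eta A_kR_\eta\xi,\\
\partial_k\partial_l\ell&=-\tfrac12\tr(B_\eta^{-1}A_kB_\eta^{-1}A_l)+\xi^TR_\eta A_kR_\eta A_lR_\eta\xi .
\end{align*}
The Hessian is therefore $F_2+O_P(s+\sqrt n+nr_n)=F_2+o_P(n)$ on $\mathcal B_n$. Hence $\hat\eta$ is unique w.h.p., and $\hat\eta-\eta_0=-\{F_2+o_P(n)\}^{-1}\nabla\ell(\eta_0)$.

The vector $\nabla\ell(\eta_0)$ has covariance $F_2+O(s)$. After centering and scaling it is asymptotically normal, since its linear combinations are Gaussian quadratic forms with bounded operator norm and variance of order $n$. Its mean has entries $\frac12\tr(U^TA_kU)=O(s)$. The inner product of the mean with $\eta_0$ is $s/2$, because $B_{\eta_0}=\Id$. The standardized bias thus has exact order $s/\sqrt n$, which proves the claims on $\hat\eta$.

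For $k$ maps $a_j:\mathcal B_n\to\R^n$ that are $C$-Lipschitz, Dudley's entropy bound and Gaussian concentration give
\[
\max_{j\le k}\sup_{\mathcal B_n}|\{a_j(\eta)-a_j(\eta_0)\}^T\xi|=O_P(r_n\sqrt{\log2k}).
\]
With $k=1$ this shows $a^TD_{\hat\eta}\xi=a^TU^T\xi+o_P(1)$, completing (i). With $k=p$ and $k=s$ it shows that w.h.p., for all $\eta\in\mathcal B_n$,
\begin{equation}\label{EQ:unif}
\max_j|G_j(\eta)|\le(1+o(1))\sqrt{2J\log p},\qquad \|\hat\beta(\eta)-\beta_0\|_\infty\le\tfrac12C_0\sqrt{\log n/n}.
\end{equation}
For $v=\beta-\hat\beta(\eta)$ we have the identity
\begin{equation}\label{EQ:exp}
L(\beta,\eta)=\ell(\eta)-\sum_{j\notin S}G_j(\eta)\beta_j+\tfrac12v^TX^TV_\eta^{-1}Xv .
\end{equation}
In a small neighborhood of $(\hat\beta,\hat\eta)$, (\ref{EQ:unif}) gives $P(\beta_S)=sh$, and $P(|\beta_j|)>|G_j(\eta)\beta_j|$ for each non-zero inactive $\beta_j$. There $Q\ge\ell(\eta)+sh\ge\ell(\hat\eta)+sh$, with equality throughout only at the oracle estimator. This proves (ii).

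\subsection{Proof of Theorem \ref{THM:general}}

The following lemma is also used in the later proofs. Its first step is the transfer principle of Oliveira (2016).

\begin{lemma}\label{LEM:basin}
Assume (X1), (X2), (\ref{EQ:signal}), $\log n=o(h)$, $\Lambda\ge(1+\ve)\sqrt{2J\log p}$ and $h\ge(1+\ve)(J/J_-)\log p$. Then Theorem \ref{THM:local}(ii) applies. Moreover, for any $\delta_n\to0$, w.h.p.\ every point of $\mathcal R_n$ other than $(\hat\beta,\hat\eta)$ has $Q>Q(\hat\beta,\hat\eta)$.
\end{lemma}

\noindent\emph{Proof.} We have $\bmin^2\ge ch/n\gg\log n/n$, which gives the first claim. By Lemma \ref{LEM:cons}, w.h.p.\ (\ref{EQ:unif}) and $V_\eta^{-1}\succeq(1-o(1))V_0^{-1}$ hold on $\mathcal R_n$. Use (\ref{EQ:maurey}) with $k=\lfloor c_0n/(2\log p)\rfloor$, apply (X2) to $\bar\beta-\hat\beta(\eta)$, and average. This yields
\[
\|\tilde Xv\|^2\ge J_-\|v\|^2-CK(\beta)^2/n\ge J_-\|v\|^2-C\delta_nP(\beta_{S^c}).
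\]
Insert this in (\ref{EQ:exp}). With $J'=(1-o(1))J_-$ and $G=(1+o(1))\sqrt{2J\log p}$,
\begin{align*}
Q-\ell(\eta)-sh\ge{}&\sum_{j\notin S}\{(1-o(1))P(|\beta_j|)-G|\beta_j|+\tfrac12J'\beta_j^2\}\\
&+\sum_{j\in S}\{\tfrac12J'v_j^2-h+P(|\beta_j|)\}.
\end{align*}
In the first sum,
\[
Gt-J't^2/2\le\pi_{G,G^2/(2J')}(t)\le(1+o(1))P(t)/(1+\ve).
\]
In the second, $|\hat\beta_j(\eta)|\ge(1-o(1))\bmin$, so (\ref{EQ:pen}) and (\ref{EQ:signal}) give
\[
h-P(|\beta_j|)\le(1+o(1))J_-v_j^2/\{2(1+\ve)^2\}.
\]
Every summand is therefore positive unless $v_j=0$, when it vanishes. Finally, $\ell(\eta)>\ell(\hat\eta)$ unless $\eta=\hat\eta$. \hfill$\Box$

\medskip
In case (a), Jensen's inequality and Lemma \ref{LEM:floor} give, at each stationary point,
\[
2L\ge-n\log(n^{-1}\tr V_\eta^{-1})\ge-n\log\{\Lambda^2/(n\rho^2)\}.
\]
So competitors have $P(\beta)\le Cn\log\{2+\Lambda^2/(n\rho^2)\}$. In case (b), projecting onto the orthogonal complement of the columns of $[X,Z]$ gives the first inequality of (\ref{EQ:sig}) for all $\beta$, w.h.p. Then $L\ge-Cn$, and competitors have $P(\beta)\le Cn$. In both cases $K(\beta)=o(n)$ and $L\le L_0+sh=L_0+o(n)$. As $a_n\to\infty$, Lemma \ref{LEM:basin} applies and completes the proof.

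\subsection{Proof of Theorem \ref{THM:sharp}}

We first record some standard properties of Gaussian matrices.

\begin{lemma}\label{LEM:gauss}
Under (G), each of the following holds w.h.p.
\begin{itemize}
\item[(a)] $x_j^TDx_j=(1+o(1))\tr D$, uniformly in $j$ and over any $e^{o(n)}$ non-random matrices $D\succeq0$ with $\|D\|\le C\tr D/n$.
\item[(b)] For any fixed $\delta\in(0,1)$, (X1) and (X2) hold with $J=(1+o(1))N$ and $J_-=(1-\delta)\kappa N$.
\item[(c)] $\rho\ge(1-o(1))\sqrt{2\log p}$.
\item[(d)] For a given $1\le k\le n/2$, all $k$-sparse $v$ satisfy $\|Xv\|\ge\sqrt\kappa\,p^{-4k/n}\|v\|_\infty$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} For $z\sim N_n(0,\Id)$, Bernstein's inequality gives $\Pr(|z^TDz-\tr D|>\delta\tr D)\le2e^{-c\delta^2n}$. A union bound proves (a).

For (b), apply this bound with $D=V_0^{-1}$ and $z=Xv$, where $v$ runs over a $1/4$-net of $\{v^T\Sigma v=1\}$, in the $\Sigma$-norm, on each admissible support. There are at most $e^{c_0n+o(n)}$ net points, so a small $c_0$ suffices.

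For (c), fix a unit vector $u$, so that $X^Tu\sim N_p(0,\Sigma)$. Let $H$ be the distance from $X^Tu$ to $[-t,t]^p$, where $t^2=2(1-\delta)\log p$. Then ${\rm E}H^2\ge p^{\delta-o(1)}$ and ${\rm Var}\,H\le\|\Sigma\|$. Gaussian concentration gives
\[
\Pr(H=0)\le\exp\{-({\rm E}H)^2/(2\|\Sigma\|)\}\le\exp(-p^{\delta-o(1)}).
\]
Take a union bound over an $n^{-1}$-net of size $(3n)^n$, and use $\max_j\|x_j\|\le2\sqrt n$.

For (d), note that given the other columns, $x_j$ has independent normal entries of variance at least $\kappa$. For $t\le\sqrt\kappa$, its distance from the span of $k-1$ other columns is thus below $t$ with probability at most $(t/\sqrt\kappa)^{n/2}$. Take $t=\sqrt\kappa\,p^{-4k/n}$ and sum over at most $p^k$ choices. \hfill$\Box$

\medskip
Since $\cI(\mu)\le\mu N/2$, (\ref{EQ:three}) implies $\kappa N\bmin^2\ge2(1+\ve)h$. By Lemma \ref{LEM:gauss}(b), Lemma \ref{LEM:basin} applies conditionally on $X$, with a smaller $\ve$. It remains to show that all competitors have $P(\beta_{S^c})=o(n)$ and $L\le L_0+o(n)$.

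We use the code length inequality of Barron and Cover (1991), together with randomized rounding as in Chatterjee and Barron (2014). The new point is that the bound of Lemma \ref{LEM:floor} is exactly what the penalty needs in order to pay for the rounding.

\medskip\noindent
\emph{Step 1: crude bounds.} By Lemmas \ref{LEM:floor} and \ref{LEM:gauss}(c), every stationary point has
\begin{equation}\label{EQ:M}
\tr V_\eta^{-1}\le(1+o(1))M .
\end{equation}
Here $cn\le M\le n^2$, so (\ref{EQ:trace}) gives $\sigma^2\ge c/n$ and $L\ge-Cn\log n$. A competitor thus has $P(\beta)\le sh+Cn\log n$ and $\log\det V_\eta\le2sh+Cn$. By (\ref{EQ:coercive}),
\[
\log\|\eta\|\le C(\log n+sh/n)=o(h).
\]
The set $T=S\cup\{j:|\beta_j|>t_*\}$ has size at most $2s+Cn\log n/h=o(n)$, and $\|\beta_{T^c}\|_1\le2P(\beta)/\Lambda\le Cn^2$. Also $\|r\|^2\le n\|V_\eta\|\le e^{o(h)}$. Hence $\|X_T\Delta_T\|\le e^{o(h)}$. By Lemma \ref{LEM:gauss}(d), there is a non-random $R=e^{o(h)}$ such that w.h.p.\ all competitors have $\|\eta\|\le R$ and $\|\Delta\|_\infty\le R$.

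\medskip\noindent
\emph{Step 2: inflating the variance.} Fix $\delta\in(0,\ve)$, and put $t=(1+\delta)^3$ and $M'=M/(1+\delta)^2$. Let $\mathcal N$ be an $n^{-4}$-net of $\{\eta\in E:\sigma^2\ge c/n,\ \|\eta\|\le8R\}$, with $\log|\mathcal N|=o(n)$. For a competitor, let $\eta'\in\mathcal N$ be nearest to $t\eta$. Then $V_{\eta'}$ lies between $(1\pm Cn^{-2})tV_\eta$. Since $r^TV_\eta^{-1}r=n$,
\begin{equation}\label{EQ:infl}
L(\beta,\eta')-L(\beta,\eta)=\tfrac n2(\log t+t^{-1}-1)+o(1)\le C\delta^2n .
\end{equation}
By (\ref{EQ:trace}), (\ref{EQ:M}) and Lemma \ref{LEM:gauss}(a), $\max_jx_j^TV_{\eta'}^{-1}x_j\le M'$.

\medskip\noindent
\emph{Step 3: a bound on a grid.} Let $\tau=\sqrt{2\log p/M'}$ and $\mathbb G=M^{-1/2}\mathbb Z$. Consider vectors $\tilde\Delta$ with active entries in $\mathbb G$ and inactive entries in $\mathbb G\cup\{\pm\tau\}$. Assign lengths as follows.
\begin{itemize}
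\item An active entry $z$ has length $2\log(3+\sqrt M|z|)$.
\item An inactive entry $z$ has length $0$ if $z=0$, length $\log p$ if $z=\pm\tau$, and length $\log p+2\log(3+\sqrt M|z|)$ otherwise.
\end{itemize}
Let $\nu_1$ and $\nu_0$ be the total active and inactive lengths. As $\sum_{k\in\mathbb Z}(3+|k|)^{-2}<1$, summing over the active and the inactive parts gives $\sum e^{-\nu_1}\le1$ and $\sum e^{-\nu_0}\le(1+3/p)^p\le e^3$.

Write $X=\sqrt\kappa X'+X''$, where $X'$ is standard Gaussian and $X''$ is independent of it, with $N_p(0,\Sigma-\kappa\Id)$ rows. For fixed $\tilde\Delta$, put $\mu=\kappa\|\tilde\Delta_S\|^2$ and $w=e-\sqrt\kappa X'_S\tilde\Delta_S$. Then $w\sim N_n(0,V_0+\mu\Id)$, and $e-X\tilde\Delta=w-a$ with $a$ independent of $w$. If $\phi_V$ denotes the $N_n(0,V)$ density, it follows that
\[
{\rm E}\{\phi_{V_{\eta'}}(w-a)/\phi_{V_0+\mu\Id}(w)\}=1 .
\]
Apply Markov's inequality to the sum of these ratios with weights $e^{-\nu_0-\nu_1}/|\mathcal N|$. W.h.p., for all $\tilde\Delta$ and all $\eta'\in\mathcal N$,
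\[
L(\beta_0+\tilde\Delta,\eta')\ge\tfrac12\log\det(V_0+\mu\Id)+\tfrac12w^T(V_0+\mu\Id)^{-1}w-\nu_0-\nu_1-o(n).
\]
The quadratic form is $\chi_n^2$ and depends on $\tilde\Delta$ only through $\tilde\Delta_S$. By the chi-square lower tail bound, w.h.p.\ it is at least $n-2\sqrt{n(\nu_1+\log n)}$ for all $\tilde\Delta_S$.

Jensen's inequality, (\ref{EQ:upper}) and $\cI(\mu)\ge cn\log(1+\mu/\sigma_0^2)$ give
\[
\nu_1\le2s\log(3+\sqrt{M/s})+2s\log(1+\|\tilde\Delta_S\|)=o(n+\cI(\mu)).
\]
Since $L_0=\frac12\log\det V_0+\frac n2+o_P(n)$, we conclude that w.h.p.
\begin{equation}\label{EQ:kraft}
L(\beta_0+\tilde\Delta,\eta')\ge L_0+(1-o(1))\cI(\kappa\|\tilde\Delta_S\|^2)-\nu_0-o(n).
\end{equation}

\medskip\noindent
\emph{Step 4: rounding.} Fix the data and a competitor. Round the coordinates of $\Delta$ independently and without bias. An inactive entry with $|\beta_j|\le\tau$ goes to $0$ or $\tau\,{\rm sgn}(\beta_j)$. Every other entry goes to an adjacent point of $\mathbb G$. With expectations over the rounding only,
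\[
{\rm E}L(\beta_0+\tilde\Delta,\eta')\le L(\beta,\eta')+\tfrac12M'\sum_j{\rm Var}\,\tilde\Delta_j .
\]
For an inactive entry with $|\beta_j|\le\tau$, the variance term plus the expected length equals
\[
\tfrac12M'|\beta_j|(\tau-|\beta_j|)+\frac{|\beta_j|}\tau\log p=\pi_{\Lambda/(1+\delta),\log p}(|\beta_j|)\le\frac{P(|\beta_j|)}{1+\delta}.
\]
For a larger inactive entry, the same quantity is at most $\log p+1+2\log(4+\sqrt M|\beta_j|)$. Here $\log p\le P(|\beta_j|)/(1+\delta)$, by the last display at $\tau$. The remaining terms are $O(\log n)$ if $|\beta_j|\le t_*$, and $o(h)$ otherwise, by Step 1. In both cases they are $o(P(|\beta_j|))$.

The active variance terms total $O(s)$. Moreover, $\|\tilde\Delta_S-\Delta_S\|\le\sqrt{s/M}=o(1)$, and $z\mapsto\cI(\kappa z^2)$ is $Cn$-Lipschitz. Put $\cI_\Delta=\cI(\kappa\|\Delta_S\|^2)$. Averaging (\ref{EQ:kraft}) and using (\ref{EQ:infl}), we get for large $n$
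\begin{equation}\label{EQ:low}
L(\beta,\eta)-L_0\ge(1-o(1))\cI_\Delta-(1-\delta/3)P(\beta_{S^c})-C\delta^2n .
\end{equation}

\medskip\noindent
\emph{Step 5: conclusion.} The function $\cI$ is concave and increasing, with $\cI(0)=0$. Hence $Q\le L_0+sh$, (\ref{EQ:pen}) and (\ref{EQ:three}) give
\begin{equation}\label{EQ:up}
L(\beta,\eta)-L_0+P(\beta_{S^c})\le h\min\{s,\|\Delta_S\|^2/\bmin^2\}\le\cI_\Delta/(1+\ve).
\end{equation}
Together, (\ref{EQ:low}) and (\ref{EQ:up}) yield $\ve\cI_\Delta+\delta P(\beta_{S^c})\le C\delta^2n$, with $C$ free of $\delta$. So w.h.p.\ all competitors have $P(\beta_{S^c})\le C\delta n$ and $L-L_0\le C\delta^2n/\ve$. Let $\delta\to0$ sufficiently slowly and apply Lemma \ref{LEM:basin}. This completes the proof.

\subsection{Proof of Theorem \ref{THM:nec}}

(i) The bound (\ref{EQ:M}) uses only Lemmas \ref{LEM:floor} and \ref{LEM:gauss}(c). Here it gives $\tr V_\eta^{-1}\le(1+o(1))(1-\ve)^2N$. But $\|\eta-\eta_0\|\le c\ve$ implies $V_\eta\preceq(1+\ve/2)V_0$, and hence $\tr V_\eta^{-1}\ge(1-\ve/2)N$.

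\medskip
(ii) For each $k\notin S$, minimize $Q$ over the points with $\beta$ supported on $S\cup\{k\}$. Since $sh=o(n)$, Lemma \ref{LEM:cons} applies to the part of this set where $Q\le L_0+sh$. So w.h.p.\ minimizers exist, and we choose each as a function of $(y,X_S,x_k)$. By the same lemma, their vectors $u^{(k)}=V_\eta^{-1}r$ satisfy $\max_k\|u^{(k)}-V_0^{-1}e\|=o_P(\sqrt n)$.

For $j\notin S\cup\{k\}$, the column $x_j$ is independent of $(u^{(k)},e)$. A union bound over $(j,k)$ gives, w.h.p.,
\[
|x_j^Tu^{(k)}|\le|x_j^TV_0^{-1}e|+o(\sqrt{n\log p})\le(1+o(1))\sqrt{2N\log p}<\Lambda .
\]
Each restricted minimizer is therefore a local minimizer on $\R^p\times E$.

The oracle vector $\hat u=V_{\hat\eta}^{-1}(y-X\hat\beta)$ satisfies $X_S^T\hat u=0$ and $\|\hat u\|^2=\tr V_{\hat\eta}^{-1}=(1+o_P(1))N$. By Lemma \ref{LEM:gauss}(c), some $k\notin S$ has $(x_k^T\hat u)^2\ge(2-o(1))N\log p$. Optimizing $L$ in $\beta_k$ alone lowers it by
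\[
(x_k^T\hat u)^2/(2x_k^TV_{\hat\eta}^{-1}x_k)\ge(1-o(1))\log p>h .
\]
The $k$-th restricted minimizer thus lies strictly below the oracle estimator.

\medskip
(iii) We use the information density argument, as in Scarlett and Cevher (2017). Let $\mu=s\bmin^2$ and $\iota=\log\{\phi_{V_0}(e)/\phi_{V_0+\mu\Id}(y)\}$. Change measure to the law under which $y\sim N_n(0,V_0+\mu\Id)$ is independent of $(X,S)$. For any $t$, this gives
\[
\Pr(\hat S=S)\le\Pr(\iota>t)+e^t\Big/\binom ps .
\]
If $l_i$ are the eigenvalues of $V_0$, diagonalization shows that ${\rm E}\iota=\cI(\mu)$ and ${\rm Var}\,\iota=\sum_i\mu/(l_i+\mu)\le2\cI(\mu)$. Take $t=(1-\ve/2)s\log p$. The first term vanishes by Chebyshev's inequality, and the second because $\binom ps\ge p^{(1-o(1))s}$.

\subsection{Proof of Theorem \ref{THM:collapse}}

Assumption (M2) holds in this model, and $X^TV_0^{-1}X=mW^TW/\omega_0$. The proof of Lemma \ref{LEM:gauss}(b), applied to $W$, gives (X1) and (X2) with $J=(1+o(1))N_b$ and $J_-=(1-\delta)N_b$. So Lemma \ref{LEM:basin} applies, and the oracle estimator is a strict local minimizer w.h.p.

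\medskip\noindent
\emph{Step 1: profiling.} Let $\hat\sigma_w^2=\sigma_0^2+o_P(1)$ be the within-subject mean square. Let $\zeta\sim N_I(0,\omega_0\Id)$ be $\sqrt m$ times the vector of subject means of $e$. Put $u(\beta)=\|\zeta-\sqrt mW\Delta\|^2/(I\omega_0)$ and $\omega=\sigma^2+m\psi$. Then
\[
2L=(n-I)(\log\sigma^2+\hat\sigma_w^2/\sigma^2)+I\{\log\omega+\omega_0u(\beta)/\omega\}.
\]
Minimize over $\omega\ge\sigma^2$. If $\omega_0u(\beta)\ge\hat\sigma_w^2$, the solution is $(\sigma^2,\omega)=(\hat\sigma_w^2,\omega_0u(\beta))$. Otherwise it is the pooled variance, with $\psi=0$. Since $sh=o(n)$, uniformly in $\beta$,
\begin{equation}\label{EQ:prof}
\frac2I\{\min_\eta Q(\beta,\eta)-L_0\}=f(u(\beta))+\frac2IP(\beta_{S^c})+o_P(1).
\end{equation}

To see that the minimum is attained, take a minimizing sequence along which $T=\{j:|\beta_j|>t_*\}$ is constant and $\beta_{T^c}$ converges. At the limit, fit $\beta_T$ by least squares; its penalty is at most $|T|h$.

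The function $f$ is bounded below and tends to infinity. We may therefore restrict attention to $u(\beta)\le C$ and $P(\beta_{S^c})\le CI$.

Let $\Pi$ project onto the orthogonal complement of the columns of $W_S$, and let $w_j$ be the columns of $W$. Put $\alpha=\sqrt{2\log p/I}$, $r_0=\Pi\zeta/\sqrt{I\omega_0}$ and $\bar w_j=\Pi w_j/\|\Pi w_j\|$. Then $\alpha\to0$ and $\|r_0\|=1+o_P(1)$. Given $W_S$, Lemma \ref{LEM:gauss}(a), (c) and (d) apply to $\Pi W_{S^c}$ in dimension $I-s$. With $t_j=\beta_j\sqrt m\|\Pi w_j\|/(\alpha\sqrt{I\omega_0})$,
\[
u(\beta)\ge\Big\|r_0-\alpha\sum_{j\notin S}t_j\bar w_j\Big\|^2,
\]
with equality for the best $\beta_S$. In these units,
\begin{equation}\label{EQ:scaled}
(1-o(1))\alpha^2\pi_{2A,\gamma}(|t_j|)\le\frac2IP(|\beta_j|)\le(1+o(1))\alpha^2\min(2A|t_j|,\gamma).
\end{equation}
Write $\varphi(u)=-g'(u)=\min(A/\sqrt u,\gamma/u)$.

\medskip\noindent
\emph{Step 2: the penalty $g$ is achievable.} We use a greedy scheme, in the spirit of the sparse regression codes of Venkataramanan, Sarkar and Tatikonda (2014). Fix $u^*\in(0,1)$, start from $r_0$, and suppose the current residual has squared norm $u>u^*$. By Lemma \ref{LEM:gauss}(c), some $\pm\bar w_j$ has cosine at least $(1-o(1))\alpha$ with it. A step $\alpha t$ in that direction lowers $u$ by at least $\alpha^2\{(2-o(1))t\sqrt u-t^2\}$.

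Choose $t=\sqrt u$ if $\varphi(u)=\gamma/u$, and $t=\alpha$ otherwise. By (\ref{EQ:scaled}), the step costs at most $(1+o(1))\varphi(u)$ times the decrease in $u$. Columns may be reused, since $P$ is subadditive. The function $\varphi$ is decreasing, and the last step costs $O(\alpha^2)$. So we reach a $\beta$ with
\begin{equation}\label{EQ:ach}
u(\beta)\le u^*,\qquad 2P(\beta_{S^c})/I\le g(u^*)+o(1).
\end{equation}

\medskip\noindent
\emph{Step 3: no smaller penalty is possible.} We show that w.h.p., for all $\beta$ under consideration,
\begin{equation}\label{EQ:conv}
2P(\beta_{S^c})/I\ge g(u(\beta))-o(1).
\end{equation}
We may assume that at most $I$ of the $t_j$ are non-zero. Indeed, along a linear dependence among the columns in use, the penalty is concave and non-negative until a coefficient vanishes. So one coefficient can be removed without increasing the penalty or changing the projected residual.

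At most $CI/\log p$ of the $|t_j|$ exceed $\gamma/A$, and the others sum to $O(n)$. Lemma \ref{LEM:gauss}(d) then gives $\max_j|t_j|\le Cn^2$. Rounding the $t_j$ towards zero to $n^{-2}\mathbb Z$ changes the residual by $o(1)$. So we may assume that they lie in a fixed set of size $n^C$.

For a sequence $(j_i,t_i)_{i\le k}$ with distinct inactive indices, let $r_i=r_{i-1}-\alpha t_i\bar w_{j_i}$ and $u_i=\|r_i\|^2$. Let $\vartheta_i$ be the angle between $\bar w_{j_i}$ and $r_{i-1}$, and define $z_i\ge0$ by $\sin^2\vartheta_i=\exp(-\alpha^2z_i^2)$. For a fixed sequence the angles are independent, with density proportional to $\sin^{I-s-2}\vartheta$. Hence ${\rm E}(\sin\vartheta_i)^{-(I-s-2)}\le C\sqrt n$. Markov's inequality and a union bound over $(pn^C)^k$ sequences show that w.h.p.
\begin{equation}\label{EQ:prefix}
\sum_{i\le k}z_i^2\le(1+o(1))k\qquad\text{for all sequences and all }k\le I .
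\end{equation}

Order the coefficients by decreasing modulus, and put $d_i=\min(A|t_i|,\gamma)$ and $\pi_i=\pi_{2A,\gamma}(|t_i|)\ge d_i$. We claim that, whenever $u_{i-1}\ge\alpha$,
\begin{equation}\label{EQ:step}
g(u_i)-g(u_{i-1})\le(1+o(1))\alpha^2(d_iz_i^2+\pi_i-d_i).
\end{equation}
This is clear if $u_i\ge u_{i-1}$, so suppose $u_i<u_{i-1}$.

If $|t_i|>\gamma/A$, then $d_i=\pi_i=\gamma$. The claim follows from $u_i\ge u_{i-1}\sin^2\vartheta_i$ and $\varphi(u)\le\gamma/u$.

Otherwise write $t=|t_i|\le\gamma/A$ and $u=u_{i-1}$. Then $u_i=(1+o(1))u$ and $|\cos\vartheta_i|\le\alpha z_i$. So the left side of (\ref{EQ:step}) is at most $(1+o(1))\alpha^2\varphi(u)(2t\sqrt u\,z_i-t^2)$. The number $a=\varphi(u)\sqrt u$ satisfies $a\le A$ and $\varphi(u)\ge a^2/\gamma$. Therefore
\begin{align*}
\varphi(u)(2t\sqrt u\,z_i-t^2)&\le2atz_i-a^2t^2/\gamma\le Atz_i^2+a^2t(1/A-t/\gamma)\\
&\le Atz_i^2+At-A^2t^2/\gamma=d_iz_i^2+\pi_i-d_i ,
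\end{align*}
which proves (\ref{EQ:step}).

Sum (\ref{EQ:step}) to the end of the sequence, or to the first $i$ with $u_i<\alpha$. In the latter case $g(u_i)\ge g(0)-o(1)$. The $d_i$ are non-increasing, so summation by parts in (\ref{EQ:prefix}) gives $\sum d_iz_i^2\le(1+o(1))\sum d_i$. Since $g(u_0)=o_P(1)$, we obtain $g(u(\beta))\le\alpha^2\sum\pi_i+o(1)$. With (\ref{EQ:scaled}), this proves (\ref{EQ:conv}).

\medskip\noindent
\emph{Step 4: conclusion.} Let $\Phi=f+\max(g,0)$. Then $\Phi(1)=0$ and $\Phi>0$ on $(1,\infty)$. On $[1/v,1)$, the derivative $\Phi'(u)=1/u-\varphi(u)$ is positive for $u<A^{-2}$ and negative for $u>A^{-2}$.

If $\Gamma>0$, it follows that $\Phi>0$ except at $u=1$. By (\ref{EQ:prof}) and (\ref{EQ:conv}), every point with $Q\le L_0+sh$ has $u(\beta)=1+o(1)$, and hence $P(\beta_{S^c})=o(n)$. Lemma \ref{LEM:basin} gives (i).

If $\Gamma<0$, the minimizers of $\Phi$ form a compact subset of $[0,1/v]$. The point $1/v$ is not among them. Indeed, $\Phi$ is differentiable there, and $\Phi(1/v)<0$ forces $1/v<A^{-2}$, so that $\Phi'(1/v)>0$. By (\ref{EQ:prof}), (\ref{EQ:ach}) and (\ref{EQ:conv}), every global minimizer has $\Phi(u(\beta))\le\Gamma+o(1)$, and thus $u(\beta)\le1/v-c$. Hence $\omega_0u(\beta)<\hat\sigma_w^2$ w.h.p., and $\psi=0$ by Step 1. Finally, (\ref{EQ:conv}) gives $h\|\beta_{S^c}\|_0\ge P(\beta_{S^c})\ge cI$. This proves (ii).

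\end{document}
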